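# MEDIAN ESTIMATOR FOR BINARY RESPONSES UNDER GENERAL DESIGNS: EXACT CONDITIONS FOR BOUNDED LINEAR PREDICTORS

Claude

*Autonomous unpublished manuscript*

The median estimator of Hobza, Pardo and Vajda for generalized linear models with binary responses globally minimizes a nonconvex $L_1$-criterion. It is known to be consistent and asymptotically normal for bounded regressors whose empirical distribution has a nondegenerate limit. We keep the dimension fixed and first assume only that the true linear predictors are bounded. We prove that the estimator, with its usual sandwich standardization, is asymptotically standard normal if and only if the largest leverage tends to zero. Along a single sequence of regressors it is consistent whenever the smallest eigenvalue of the Gram matrix diverges, and otherwise no estimator is consistent at all parameters with bounded predictors. For unbounded predictors we give sufficient conditions for consistency and asymptotic normality of the $k$-enhanced estimator, under a link condition satisfied by the standard models. These conditions carry an additional factor of order at most $\ln\ln n+(\ln n)/k$. Triangular arrays of logistic designs in every dimension $d\ge4$ show that this order cannot be lowered.

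*Keywords:* generalized linear models, binary responses, median estimator, statistical enhancing, leverage, consistency, asymptotic normality

*Classification:* 62F12, 62F35, 62J12

## 1. INTRODUCTION AND BASIC CONCEPTS

Consider independent binary responses

$$Y_i\sim Be(p_i),\qquad p_i=\pi(t_i),\qquad t_i=x_i^T\beta_0,\qquad 1\le i\le n,\tag{1}$$

with nonrandom regressors $x_i\in\mathbb R^d$, an unknown parameter $\beta_0\in\mathbb R^d$ and $n\ge d$. We call $t_i$ the true linear predictors. The inverse link $\pi:\mathbb R\to(0,1)$ is a continuously differentiable bijection whose derivative never vanishes. The usual examples are

a) the logistic model, $\pi(t)=e^t/(1+e^t)$;

b) the probit model, $\pi(t)=\Phi(t)$;

c) the log-log model, $\pi(t)=\exp(-e^t)$;

d) the complementary log-log model, $\pi(t)=1-\exp(-e^t)$;

e) the scobit model, $\pi(t)=1-(1+e^t)^{-\lambda}$, $\lambda>0$;

f) the power logit model, $\pi(t)=(1+e^{-t})^{-\lambda}$, $\lambda>0$.

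Hobza, Pardo and Vajda [7, 8] smooth the responses to $Z_{ij}=Y_i+U_{ij}$, $1\le j\le k$, where the $U_{ij}$ are uniform on $(0,1)$ and independent of each other and of the responses. Such smoothing was used for count data by Machado and Santos Silva [10]. The median of $Z_{ij}$ is $\varphi(t_i)$, where

$$\varphi=m\circ\pi,\qquad m(p)=1+\frac{p-1/2}{p\vee(1-p)}.\tag{2}$$

This leads to the criterion

$$L(\beta)=\sum_{i=1}^n\frac1k\sum_{j=1}^k\Big(|Z_{ij}-\varphi(x_i^T\beta)|-|Z_{ij}-\varphi(t_i)|\Big),\tag{3}$$

in which the subtracted terms do not affect the minimization. The infimum need not be attained. By the *$k$-Med-estimator* we therefore mean any measurable $\hat\beta_n$ with

$$L(\hat\beta_n)\le\inf_{\beta\in\mathbb R^d}L(\beta)+\tau_n,\tag{4}$$

where $\tau_n\le1$ are constants tending to zero. For $k=1$ it is the *Med-estimator*, and the use of $k>1$ is called enhancing.

Put $q_i=p_i\wedge(1-p_i)$ and

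$$Q_n=\sum_{i=1}^n2(1-q_i)\varphi_i'^2\,x_ix_i^T,\qquad \Sigma_n=\sum_{i=1}^nv_i\,\varphi_i'^2\,x_ix_i^T,\tag{5}$$

where

$$\varphi_i'=\varphi'(t_i)=\frac{\pi'(t_i)}{2(1-q_i)^2},\qquad v_i=\frac1k+\Big(1-\frac1k\Big)\frac{q_i}{1-q_i}.\tag{6}$$

The subject of this paper is the relation

$$\Sigma_n^{-1/2}Q_n(\hat\beta_n-\beta_0)\xrightarrow{\ \mathcal L\ }N(0,I_d).\tag{7}$$

Theorems 2.1 and 2.2 of [8] give consistency and (7) for $k=1$. They assume that the regressors lie in a compact set and that their empirical distributions converge to a law with a nonsingular second moment matrix. All eigenvalues of $X^TX=\sum_ix_ix_i^T$ are then of order $n$. Later, Hobza, Martín and Pardo [6] studied a modified median estimator and a Wald-type test in the logistic model with random regressors.

Much weaker design conditions are known for convex criteria. For least squares with independent, identically distributed nonnormal errors of finite variance, Huber [9] characterized asymptotic normality of all contrasts by the leverage condition

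$$\max_{i\le n}x_i^T(X^TX)^{-1}x_i\to0.\tag{8}$$

See also Pollard [12] for linear $L_1$-regression and Fahrmeir and Kaufmann [4] for maximum likelihood. Convexity turns a local expansion into a statement about the global minimizer, and it is not available for (3). For nonlinear least squares, Wu [18] found a necessary condition for consistency and proved its sufficiency for finite parameter sets and, under further assumptions, for compact ones. For arbitrary logistic designs with $d\ge3$, Chardon, Pathak and Zhivotovskiy [2] showed that the log-likelihood ratio has worst-case order $d\ln(en/d)$.

Our main result, Theorem 2.7, states that (7) and (8) are equivalent for the Med-estimator when $d$ is fixed and the true linear predictors are bounded. For a single bounded sequence of regressors, both mean that the smallest eigenvalue of $X^TX$ diverges, however slowly (Corollary 2.8). Theorems 2.4 and 2.6 give sufficient conditions for unbounded predictors and every sequence $k=k_n$. Section 3 applies them to the models a)–f), and Section 4 shows that their logarithmic factor has the optimal worst-case order. The necessity of (8) is proved only for $k=1$ and bounded predictors. Model (1) is assumed correct throughout.

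## 2. ASYMPTOTIC THEORY

After replacing $\pi(t)$ by $\pi(-t)$ and $x_i$ by $-x_i$ if necessary, we may assume that $\pi$ increases. Unless stated otherwise, the regressors, $\beta_0$ and $k$ may depend on $n$. For a set $I$ of indices, $L_I$ denotes the corresponding part of (3), and

$$D_I(\beta,\beta')^2=\sum_{i\in I}\big(\pi(x_i^T\beta)-\pi(x_i^T\beta')\big)^2,\qquad D_I(\beta)=D_I(\beta,\beta_0).\tag{9}$$

The subscript is omitted for the whole sample. Extreme probabilities enter the theory through

$$\gamma_n=\ln\ell_n+\frac{\ell_n}{k},\qquad \ell_n=3+\ln\Big(\frac nd\wedge\frac1{\min_iq_i}\Big).\tag{10}$$

This factor is bounded for bounded predictors, and it is always $O(\ln\ln n+(\ln n)/k)$. We use the following conditions.

**(c1)** There is $K\ge1$ such that $q_i^K\le\pi'(t_i+s)\le K$ for all $n$, all $i$ and $|s|\le1$.

Since $q_i\le1/2$, this holds for every link if the predictors are bounded. In the models a)–f) it holds for every design (Section 3). By monotonicity it implies

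$$q_i^K(|s|\wedge1)\le|\pi(t_i+s)-p_i|\le K(|s|\wedge1),\qquad s\in\mathbb R.\tag{11}$$

**(c2)** For every $\varepsilon>0$, $\ \inf_{\|h\|=\varepsilon}D(\beta_0+h)^2/(d\gamma_n)\to\infty$.

**(c3)** For large $n$ the matrix $Q_n$ is nonsingular and $\Sigma_n\ge cQ_n$ with a constant $c>0$. The vectors $z_i=Q_n^{-1/2}x_i$ satisfy $\max_i\varphi_i'\|z_i\|\to0$.

The inequality $\Sigma_n\ge cQ_n$ is automatic when $k$ or the predictors are bounded, because $v_i\ge k^{-1}\vee q_i$.

**(c4)** With $\omega_i(r)=\sup_{|s|\le r}|\pi'(t_i+s)-\pi'(t_i)|$, for every $R>0$,
$$\sum_{i=1}^n\|z_i\|^2\,\omega_i\big(R\sqrt{\gamma_n}\,\|z_i\|\big)^2\to0.$$

Up to the end of the proof of Theorem 2.4, the dimension may also depend on $n$, and $C$ denotes constants depending only on $K$.

A variable $W$ has *variance factor* $\sigma^2$ if $Ee^{sW}\le e^{s^2\sigma^2/2}$ for all real $s$. We use Dudley's bound in the following form ([16], Theorem 8.1.6; [15], Corollary 2.2.8). Let the increments of a separable process $W$ have variance factors $\rho(\beta,\beta')^2$, where $\rho$ is a pseudometric with diameter $\Delta$ and packing numbers $N(\varepsilon)$. Then, with probability at least $1-2e^{-u}$,

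$$\sup_{\beta,\beta'}|W(\beta)-W(\beta')|\le C\int_0^\Delta\sqrt{\ln N(\varepsilon)}\,d\varepsilon+C\Delta\sqrt u.\tag{12}$$

Moreover, the expected supremum over $\rho(\beta,\beta')\le\delta$ is at most $C\int_0^\delta\sqrt{\ln N(\varepsilon)}\,d\varepsilon$.

**Lemma 2.1.** Put $\rho_i(y)=k^{-1}\sum_j|Z_{ij}-y|$, $\mu=\varphi(t_i)$ and $R_i(y)=E\rho_i(y)-E\rho_i(\mu)$. For $y,y'\in[1/2,3/2]$,

$$\tfrac14(y-\mu)^2\le R_i(y)\le(y-\mu)^2,\qquad |R_i(y)-(1-q_i)(y-\mu)^2|\le|y-\mu|^3.\tag{13}$$

After centering, $\rho_i(y)-\rho_i(y')$ has variance factor
$$(y-y')^2\min\Big\{1,\ \frac C{\ln(1/q_i)}+\frac1k\Big\}.$$

*Proof.* By the symmetry $Z\mapsto2-Z$ we may assume $p=p_i\ge1/2$. The distribution function $F$ of $Z_{ij}$ satisfies
$$F(z)-\tfrac12=p(z-\mu)+2p(\mu-1)(1-z)_+,\qquad \tfrac12\le z\le\tfrac32.$$
The last term vanishes for $z\ge1$. For $z<1$ it lies between $0$ and $p(z-\mu)^2/2\le p|z-\mu|/2$. Since $R_i(y)=2\int_\mu^y(F(z)-\frac12)\,dz$, (13) follows.

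Given $Y_i$, the variable $W=\rho_i(y)-\rho_i(y')$ is an average of $k$ independent terms bounded by $|y-y'|$. Hoeffding's lemma gives the factor $(y-y')^2$ for $W-EW$, and the conditional factor $(y-y')^2/k$ for $W-E(W|Y_i)$. Further, $E(W|Y_i)-EW=b(Y_i-p_i)$ with $|b|\le2|y-y'|$. By the Kearns–Saul inequality (see [1]), $Y_i-p_i$ has variance factor
$$\frac{1-2q_i}{2\ln((1-q_i)/q_i)}\le\frac C{\ln(1/q_i)},$$
where the left side is read as $1/4$ at $q_i=1/2$. Conditioning on $Y_i$ shows that the factors of the two parts add. $\square$

Since $1/2\le m'\le2$, the lemma gives

$$D_I(\beta)^2/16\le EL_I(\beta)\le4D_I(\beta)^2.\tag{14}$$

The next lemma replaces convexity. Its bound involves neither the number nor the size of the regressors. The truncated quadratic form occurring in it was studied for algorithmic purposes by Clarkson, Wang and Woodruff [3]. The proof borrows exponential rescaling from the theory of subspace embeddings [17] and a counting argument from the theory of representative families [11].

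**Lemma 2.2.** Assume (c1) and let $0<\varepsilon^2\le d\le M$. Every subset of
$$\Big\{\beta_0+h:\ \sum_{i\in I}(x_i^Th)^2\wedge1\le M\Big\}$$
whose pairwise $D_I$-distances exceed $\varepsilon$ has at most $(CM/\varepsilon^2)^{Cd}$ points.

*Proof.* We begin with a bound that does depend on the number of regressors. Let $|S|\le M'$ and $M'\ge d$. Divide $(0,1)$ into $\lceil\sqrt{M'}/\varepsilon\rceil$ equal intervals. The intervals containing the values $\pi(x_i^T\beta)$, $i\in S$, are determined by the membership of $\beta$ in at most $M'^{3/2}/\varepsilon$ half-spaces. By Sauer's lemma [13], $N\ge d$ half-spaces in $\mathbb R^d$ produce at most $(eN/d)^d$ membership patterns. Hence a subset of $\mathbb R^d$ with pairwise $D_S$-distances above $\varepsilon$ has at most

$$e^d(M'/\varepsilon^2)^{3d/2}\tag{15}$$

points.

Now let $\beta_0+h_a$, $1\le a\le N$, be as in the lemma. We may take $M$ to be an integer. The sets $S_a=\{i\in I:|x_i^Th_a|>1\}$ have at most $M$ elements. Adjoin to the regressors the vectors $\kappa e_1,\dots,\kappa e_d$, where $\kappa>0$ and $\kappa\max_a\|h_a\|\le1$, and call the enlarged index set $I^+$. Put
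$$A_a=\sum_{i\in I^+\setminus S_a}x_ix_i^T,\qquad E_a=\{h:(h-h_a)^TA_a(h-h_a)\le\delta^2\},\qquad\delta=\frac{\varepsilon}{8K}.$$
Then $A_a$ is positive definite, $h_a^TA_ah_a\le2M$, and $h^TA_ah\le4M$ on $E_a$.

*Step 1.* We show that $f=\max_a\sqrt{\det A_a}\,\mathbf 1_{E_a}$ satisfies

$$\int f(h)\,dh\le(CM/d)^{2d}.\tag{16}$$

Let $\zeta_{il}$, $i\in I^+$, $l\le d$, be independent standard exponential variables. The variables $\zeta_i=d\min_l\zeta_{il}$ are standard exponential too. Put $\tilde x_i=x_i/\sqrt{\zeta_i}$, and for a $d$-element set $B\subset I^+$ define
$$V(B)=|\det(\tilde x_i:i\in B)|,\qquad\Omega(B)=\Big\{h:\sum_{i\in B}|\tilde x_i^Th|\le16\sqrt{dM}\Big\}.$$
Order these sets by decreasing $V(B)$, breaking ties by a fixed rule. Let $B_a$ be the first one disjoint from $S_a$. The adjoined vectors ensure $V(B_a)>0$.

Frankl's theorem [5] states that a sequence of pairs $(B^{(j)},S^{(j)})$ with $|B^{(j)}|\le d$, $|S^{(j)}|\le M$, $B^{(j)}\cap S^{(j)}=\emptyset$ and $B^{(j)}\cap S^{(l)}\ne\emptyset$ for $j<l$ has at most $\binom{M+d}d$ terms. The distinct sets $B_a$, listed in our order and each paired with one of its sets $S_a$, form such a sequence. Therefore $\tilde f=\max_aV(B_a)\mathbf 1_{\Omega(B_a)}$ satisfies
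$$\int\tilde f\le\binom{M+d}{d}\frac{(32\sqrt{dM})^d}{d!}\le(CM/d)^{2d}.$$

Fix $a$ and $h\in E_a$. Since $P(|\tilde x_i^Th|>s)\le(x_i^Th)^2/s^2$, the choice $s=2\sqrt{M/d}$ gives
$$E\sum_{i\in B_a}|\tilde x_i^Th|\le ds+\sum_{i\in I^+\setminus S_a}E(|\tilde x_i^Th|-s)_+\le ds+\frac{4M}s=4\sqrt{dM}.$$
Thus $h\in\Omega(B_a)$ with probability at least $3/4$.

To bound $V(B_a)$ from below, put $y_i=A_a^{-1/2}x_i$ for $i\in I^+\setminus S_a$ and choose $i_1,\dots,i_d$ successively. Let $r_{il}$ be the distance of $y_i$ from the span of $y_{i_1},\dots,y_{i_{l-1}}$, and let $i_l$ minimize $\zeta_{il}/r_{il}^2$. Since $\sum_iy_iy_i^T=I_d$, we have $\sum_ir_{il}^2=d-l+1$. The minimum therefore equals $\zeta_l'/(d-l+1)$ with a standard exponential $\zeta_l'$. Using $\zeta_i\le d\zeta_{il}$ we get
$$\frac{V(B_a)^2}{\det A_a}\ge\prod_{l=1}^d\frac{d-l+1}{d\,\zeta'_l}\ge e^{-d}\Big(\frac1d\sum_l\zeta_l'\Big)^{-d}.$$
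The right side is at least $(4e)^{-d}$ with probability at least $3/4$. Consequently $E\tilde f(h)\ge\frac12(4e)^{-d/2}f(h)$ for all $h$, and (16) follows by integration.

*Step 2.* Put $\eta=\varepsilon^2/(256M)$. Let $h$ be uniform on $E_a$ and let $i\in S_a$. The density of $x_i^Th$ is symmetric and unimodal about a point of modulus greater than one. It is thus at most one on $[-1/2,1/2]$, and $P(|x_i^Th|<\eta)\le2\eta$.

Let $E_a'$ consist of those $h\in E_a$ for which at most $4\eta M$ indices $i\in S_a$ satisfy $|x_i^Th|<\eta$. By Markov's inequality $E_a'$ has at least half the volume of $E_a$. The unit ball has volume at least $(2/\sqrt d)^d$, so $\int_{E_a'}f\ge(\delta/\sqrt d)^d$. Summing over $a$ and using (16), we find a point $h^*$ that belongs to at least
$$N(\delta/\sqrt d)^d(CM/d)^{-2d}$$
of the sets $E_a'$.

*Step 3.* The set $S^*=\{i\in I:|x_i^Th^*|\ge\eta\}$ has at most $M+4M/\eta^2$ elements. If $h^*\in E_a'$, we use (c1) outside $S_a$ and the trivial bound on $S_a$ to obtain
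$$D_{I\setminus S^*}(\beta_0+h_a,\beta_0+h^*)^2\le K^2\delta^2+4\eta M=\varepsilon^2/32.$$
The points $\beta_0+h_a$ with $h^*\in E_a'$ therefore have pairwise $D_{S^*}$-distances above $\varepsilon/2$. By (15) there are at most $(CM/\varepsilon^2)^{Cd}$ of them. Together with Step 2 this bounds $N$ as asserted. $\square$

We now apply the standard peeling argument (see van de Geer [14]).

**Lemma 2.3.** Assume (c1), let $\Lambda\ge1$, and suppose that $\min_{i\in I}q_i\ge e^{-\Lambda}$ or $|I|\le de^\Lambda$. Let $W$ be any continuous process with $W(\beta_0)=0$ whose increments have variance factors $\sigma^2D_I(\beta,\beta')^2$, where $\sigma\le2$. For $0<\eta\le1$ and $u\ge0$, with probability at least $1-e^{-u}$,
$$|W(\beta)|\le\eta D_I(\beta)^2+C_\eta(d+\sigma^2d\Lambda+u)\qquad\text{for all }\beta,$$
where $C_\eta$ depends only on $K$ and $\eta$.

*Proof.* Let $r^2\ge d$. In both cases the set $\{D_I\le r\}$ lies in the set of Lemma 2.2 with $M=r^2e^{2K\Lambda}$; in the first case this follows from (11). Its packing numbers thus satisfy
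$$\ln N(\varepsilon)\le Cd\big(\Lambda+\ln(r^2/d)+\ln(2r/\varepsilon)\big),\qquad0<\varepsilon\le2r.$$
Take $r_j^2=2^jB(d+\sigma^2d\Lambda+u)$ for $j\ge0$, with $B\ge e$. By (12), with probability at least $1-e^{-u}$ we have for all $j$
$$\sup_{D_I\le r_j}|W|\le C\sigma r_j\sqrt{d\Lambda+d\ln(r_j^2/d)+u+j+2}\le Cr_j^2\sqrt{\frac{\ln B}B}.$$
Choose $B$ so that the last expression is at most $\eta r_j^2/2$. For a given $\beta$, use the smallest $j$ with $D_I(\beta)\le r_j$. $\square$

**Theorem 2.4.** Under (c1), for all $n\ge d\ge1$, $k\ge1$ and $u\ge0$,

$$P\Big(D(\hat\beta_n)^2>C(d\gamma_n+u)\Big)\le e^{-u},\tag{17}$$

where $C$ depends only on $K$. If (c2) holds as well, then $\|\hat\beta_n-\beta_0\|\to0$ in probability.

*Proof.* Let $s^*=\lceil\log_2\ell_n\rceil$. Assign $i$ to the group $I_s$ if $s$ is the smallest integer in $[0,s^*)$ with $\ln(1/q_i)\le2^s$, and to $I_{s^*}$ if there is no such integer. By (10), each $I_s$ satisfies the assumption of Lemma 2.3 with $\Lambda=2^s$. On $I_s$ we also have $\ln(1/q_i)\ge2^{s-1}$. By Lemma 2.1, the process $W_s=L_{I_s}-EL_{I_s}$ is admissible with $\sigma^2\le4\wedge C(2^{-s}+1/k)$.

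The independent variables $\sup_\beta(|W_s|-D_{I_s}^2/32)$ are therefore stochastically dominated by $C(d+d2^s/k+\zeta_s)$, with independent standard exponential $\zeta_s$. We have $E\exp(\sum_s\zeta_s/2)=2^{s^*+1}$ and $\sum_{s\le s^*}(1+2^s/k)\le C\gamma_n$. Hence, with probability at least $1-e^{-u}$,
$$|L(\beta)-EL(\beta)|\le D(\beta)^2/32+C(d\gamma_n+u)\qquad\text{for all }\beta.$$
Since $L(\hat\beta_n)\le L(\beta_0)+1=1$, (14) yields (17). The second assertion follows because $D(\beta_0+sh)$ is nondecreasing in $s\ge0$. $\square$

From now on $d$ is fixed, and constants may depend on all quantities that are fixed by the assumptions. In the rest of this section we use the local parameter
$$\theta=Q_n^{1/2}(\beta-\beta_0),\qquad\hat\theta_n=Q_n^{1/2}(\hat\beta_n-\beta_0),$$
and regard $L_I$ and $D_I$ as functions of $\theta$ where convenient.

Put $\xi_i=k^{-1}\sum_j\operatorname{sign}(Z_{ij}-\varphi(t_i))$. Each sign has mean zero and variance one. Up to a common change of sign, its conditional mean given $Y_i$ equals $1$ with probability $q_i$ and $-q_i/(1-q_i)$ otherwise. This conditional mean has variance $q_i/(1-q_i)$. Thus $E\xi_i=0$ and $E\xi_i^2=v_i$.

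**Lemma 2.5.** Let $Q_n$ be nonsingular. Let the sets $I=I_n$ satisfy $\max_I\varphi_i'\|z_i\|\to0$ and $\sum_I\|z_i\|^2\omega_i(R\|z_i\|)^2\to0$ for every $R$. Then, uniformly on bounded sets,

$$L_I(\theta)=-\theta^T\sum_{i\in I}\xi_i\varphi_i'z_i+\sum_{i\in I}(1-q_i)\varphi_i'^2(z_i^T\theta)^2+o_P(1).\tag{18}$$

*Proof.* Let $\Delta_i(\theta)=\pi(t_i+z_i^T\theta)-p_i$. For $\|\theta\|,\|\theta'\|\le r$ the mean value theorem gives

$$\sum_I\big(\Delta_i(\theta)-\Delta_i(\theta')-\pi'(t_i)z_i^T(\theta-\theta')\big)^2\le\|\theta-\theta'\|^2\sum_I\|z_i\|^2\omega_i(r\|z_i\|)^2.\tag{19}$$

By (5) and (6),

$$\tfrac14I_d\le\sum_{i=1}^n\pi'(t_i)^2z_iz_i^T\le2I_d.\tag{20}$$

On a fixed ball we thus have $D_I(\theta,\theta')\le2\|\theta-\theta'\|$ for large $n$, and $\max_I|\Delta_i|\to0$ uniformly. Put $\delta_i=\varphi(t_i+z_i^T\theta)-\varphi(t_i)$. Since $m'$ is Lipschitz, $\delta_i=m'(p_i)\Delta_i+O(\Delta_i^2)$. Hence, uniformly on the ball,
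$$\sum_I(\delta_i-\varphi_i'z_i^T\theta)^2\to0,\qquad\sum_I|\delta_i|^3\to0.$$
By (13), $EL_I$ equals the quadratic term of (18) up to a uniform $o(1)$.

For real $y$ and $\delta$,
$$\big||y-\delta|-|y|+\delta\operatorname{sign}y\big|\le2|\delta|\,\mathbf 1(|y|\le|\delta|).$$
The densities of the $Z_{ij}$ are at most one, so $L_I+\sum_I\xi_i\delta_i$ has variance at most $8\sum_I|\delta_i|^3$. It follows that $L_I-EL_I+\theta^T\sum_I\xi_i\varphi_i'z_i$ tends to zero in probability for each $\theta$. The increments of this process have variance factors $C\|\theta-\theta'\|^2$. Dudley's bound makes it asymptotically equicontinuous, so the convergence is uniform. $\square$

**Theorem 2.6.** Let $d$ be fixed and let $k=k_n$ be arbitrary. Under (c1), (c3) and (c4), the $k$-Med-estimator satisfies (7).

*Proof.* Fix $R$. By (c4), (19) and (20), for large $n$,
$$\tfrac14\|\theta-\theta'\|\le D(\theta,\theta')\le2\|\theta-\theta'\|$$
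on the ball of radius $R\sqrt{\gamma_n}$. Monotonicity along rays gives $D\ge R\sqrt{\gamma_n}/4$ outside this ball. By (17), the upper limit of the probability that $\hat\theta_n$ lies outside the ball tends to zero as $R\to\infty$.

Inside the ball, $EL(\theta)\ge\|\theta\|^2/256$, and the increments of $L-EL$ have variance factors $16\|\theta-\theta'\|^2$. On the part of the ball where $2^{j-1}<\|\theta\|\le2^j$, Dudley's bound gives $E\sup|L-EL|\le C2^j$. For large $j$, the probability that $L\le1$ somewhere in this part is therefore at most $C2^{-j}$. Summation over $j$ shows that $\hat\theta_n=O_P(1)$.

By Lemma 2.5,
$$L(\theta)=-\theta^TG_n+\tfrac12\|\theta\|^2+o_P(1),\qquad G_n=\sum_{i=1}^n\xi_i\varphi_i'z_i=O_P(1),$$
uniformly on bounded sets. The inequality $L(\hat\theta_n)\le L(G_n)+\tau_n$ now gives $\hat\theta_n-G_n=o_P(1)$.

By (c3), the matrices $\Sigma_n^{-1/2}Q_n^{1/2}$ are bounded. The left side of (7) thus equals $\Sigma_n^{-1/2}Q_n^{1/2}G_n+o_P(1)$. The leading term has covariance $I_d$ and is a sum of independent centered vectors bounded by $C\max_i\varphi_i'\|z_i\|\to0$. Lindeberg's theorem completes the proof. $\square$

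**Theorem 2.7.** Let $d$ be fixed, let $X^TX$ be nonsingular for large $n$, and let $\sup_n\max_i|x_i^T\beta_0|<\infty$.

(a) Condition (8) implies (7) for every sequence $k=k_n$.

(b) For $k=1$, relation (7) implies (8).

*Proof.* Condition (c1) holds, $\gamma_n$ is bounded, and $\omega_i(r)\to0$ as $r\to0$ uniformly in $i$ and $n$. The weights in (5) are bounded away from zero and infinity. Hence $\sum_i\|z_i\|^2\le C$, and (8) is equivalent to $\max_i\|z_i\|\to0$. Thus (8) implies (c3) and (c4), which proves (a).

For (b), suppose that (7) holds and (8) fails. We show that the limit law of $\hat\theta_n$ would have heavier tails than (7) permits.

Label the observations so that $\|z_1\|\ge\|z_2\|\ge\cdots$. Pass to a subsequence along which $(z_i,t_i)\to(\bar z_i,\bar t_i)$ for each $i$, with $\bar z_1\ne0$, and $Q_n^{-1/2}\Sigma_nQ_n^{-1/2}\to V$. Then $\sum_i\|\bar z_i\|^2<\infty$ and $V\le I_d$. By (7), $\hat\theta_n$ converges in law to $\Theta\sim N(0,V)$.

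Choose $j_n\to\infty$ so slowly that $J=\{1,\dots,j_n\}$ satisfies
$$\sum_{i\in J}\big(\|z_i-\bar z_i\|+|t_i-\bar t_i|\big)\to0.$$
Outside $J$ we have $\|z_i\|^2\le C/j_n$. Lemma 2.5, applied to the complement of $J$, gives uniformly on bounded sets

$$L(\theta)=L_J(\theta)-\theta^TG_n^0+\tfrac12\theta^TQ_0\theta+o_P(1).\tag{21}$$

Here $G_n^0$ is independent of $L_J$ and tends in law to $N(0,\Sigma_0)$. With bars denoting values at $\bar t_i$, the matrices are given by
$$I_d-Q_0=\sum_i2(1-\bar q_i)\bar\varphi_i'^2\bar z_i\bar z_i^T,\qquad V-\Sigma_0=\sum_i\bar\varphi_i'^2\bar z_i\bar z_i^T.$$
Since $v_i=1$ and $1\le2(1-q_i)\le2$,

$$0\le Q_0/2\le\Sigma_0\le Q_0\le I_d,\qquad V-\Sigma_0\le I_d-Q_0.\tag{22}$$

On bounded sets, $D_J$ converges uniformly to the continuous function $\bar D$ defined by
$$\bar D(\theta)^2=\sum_i\big(\pi(\bar t_i+\bar z_i^T\theta)-\pi(\bar t_i)\big)^2.$$
Put $r(R)=\max_{\|\theta\|\le R}\bar D(\theta)$. By (11) and dominated convergence,

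$$r(R)^2\le K^2\sum_i(R^2\|\bar z_i\|^2\wedge1)=o(R^2),\qquad R\to\infty.\tag{23}$$

*Case 1: $Q_0$ has an eigenvalue $\alpha\in(0,1)$.* Let $w$ be a corresponding unit eigenvector, and put $\sigma_0^2=w^T\Sigma_0w\ge\alpha/2$. Since $\alpha^2(1-\alpha)<(1-\alpha^2)\alpha/2$, (22) gives
$$\alpha^2w^TVw\le\alpha^2(\sigma_0^2+1-\alpha)<\sigma_0^2.$$
Choose $\varepsilon\in(0,1)$ with $\alpha^2w^TVw<(1-\varepsilon)^2\sigma_0^2$, and choose $B>1/\sigma_0$.

By Lemma 2.3 and (14), the event that $|L_J|\le5D_J^2+C$ everywhere has probability at least $1/2$. It is independent of $G_n^0$. Suppose that it occurs, that $w^TG_n^0\ge R$, and that $\|\hat\theta_n\|\le BR$. For every sufficiently large fixed $R$, (21) and (23) give
$$-\tau_n\le L(\hat\theta_n+\varepsilon Rw)-L(\hat\theta_n)\le-\varepsilon R^2+\varepsilon R\alpha w^T\hat\theta_n+\tfrac34\varepsilon^2R^2+o_P(1).$$
Apart from an event of vanishing probability, this forces $\alpha w^T\hat\theta_n\ge(1-\varepsilon)R$. Letting $n\to\infty$ we obtain
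$$\tfrac12P\big(N(0,\sigma_0^2)\ge R\big)\le P(\|\Theta\|\ge BR)+P\big(\alpha w^T\Theta\ge(1-\varepsilon)R\big).$$
By the choice of $B$ and $\varepsilon$, both terms on the right decrease at a strictly faster exponential rate in $R^2$ than the left side. This is a contradiction.

*Case 2: all eigenvalues of $Q_0$ are $0$ or $1$.* Now $Q_0$ is an orthogonal projection with kernel $H=\operatorname{span}\{\bar z_i\}\ne\{0\}$. By (22), the component of $G_n^0$ in $H$ is $o_P(1)$.

Fix $\theta_1\in H$ and compare $\hat\theta_n$ with $Q_0\hat\theta_n+\theta_1$. At these two points the linear and quadratic terms of (21) agree up to $o_P(1)$. Also $L_J(Q_0\hat\theta_n+\theta_1)=L_J(\theta_1)+o_P(1)$, because $\sum_J\|Q_0z_i\|\to0$. Therefore $L_J(\hat\theta_n)\le L_J(\theta_1)+o_P(1)$. For all $R,\eta>0$ it follows that

$$\limsup_nP(\mathcal E_n)\le P(\|\Theta\|\ge R),\qquad\mathcal E_n=\Big\{\inf_{\|\theta\|\le R}L_J(\theta)\ge L_J(\theta_1)+\eta\Big\}.\tag{24}$$

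Choose $w\in H$ that is not orthogonal to any nonzero $\bar z_i$.

Suppose first that only finitely many $\bar z_i$ are nonzero. With probability at least some $c>0$, we have $Z_{i1}>3/2$ whenever $\bar z_i^Tw>0$, and $Z_{i1}<1/2$ whenever $\bar z_i^Tw<0$. On this event each of the corresponding terms of $L_J$ is strictly decreasing in $\operatorname{sign}(\bar z_i^Tw)\,z_i^T\theta$. The remaining terms of $L_J$ sum to $o(1)$ on bounded sets. Take $\theta_1=sw$ with $s|\bar z_i^Tw|>R\|\bar z_i\|$ for all nonzero $\bar z_i$. For some $\eta>0$ and all large $n$, our event then implies $\mathcal E_n$. By (24), $P(\|\Theta\|\ge R)\ge c$ for every $R$, which is impossible.

Suppose finally that infinitely many $\bar z_i$ are nonzero. By (11), $\bar D(sw)\to\infty$ as $s\to\infty$. Hence $r=r(R)\to\infty$, and we can choose $\theta_1=sw$ with $\bar D(\theta_1)=3r$. For large $n$ and $\|\theta\|\le R$,
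$$D_J(\theta,\theta_1)\ge r,\qquad D_J(\theta)\vee D_J(\theta_1)\le4r.$$
Let $P_1$ be the law under which the responses indexed by $J$ are generated with the parameter $\theta_1$. Lemma 2.1, used at that parameter, gives $E_1(L_J(\theta)-L_J(\theta_1))\ge r^2/16$. Apply Lemma 2.3 under $P_1$ to $L_J-E_1L_J$, with $\sigma=2$, constant $\Lambda$, and coefficient $2^{-10}$ at $D_J^2$. With $P_1$-probability at least $1/2$,
$$\inf_{\|\theta\|\le R}L_J(\theta)-L_J(\theta_1)\ge r^2/32-C.$$
So $P_1(\mathcal E_n)\ge1/2$ for $\eta=1$, large $R$ and large $n$. Moreover,

$$E\Big(\frac{dP_1}{dP}\Big)^2=\prod_{i\in J}\Big(1+\frac{\Delta_i(\theta_1)^2}{p_i(1-p_i)}\Big)\le\exp\big(CD_J(\theta_1)^2\big).\tag{25}$$

The Cauchy–Schwarz inequality yields $P(\mathcal E_n)\ge\frac14e^{-Cr(R)^2}$, with $C$ independent of $R$. By (23) and (24), $P(\|\Theta\|\ge R)\ge e^{-o(R^2)}$. No normal vector has this property. $\square$

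**Corollary 2.8.** Let $\beta_0$ and the sequence $x_1,x_2,\dots$ be fixed, with $\sup_i|x_i^T\beta_0|<\infty$. Let $\lambda_n$ be the smallest eigenvalue of $\sum_{i\le n}x_ix_i^T$.

(a) If $\lambda_n\to\infty$, the $k$-Med-estimator is consistent for every sequence $k=k_n$.

(b) If $\lambda_n$ is bounded, there is $\beta_1\ne\beta_0$, also with bounded predictors, such that no estimator is consistent at both $\beta_0$ and $\beta_1$.

(c) Suppose that the regressors are bounded and span $\mathbb R^d$. Then $\lambda_n\to\infty$ implies (7) for every sequence $k=k_n$, and for $k=1$ it is equivalent to (7).

*Proof.* (a) For $h\ne0$ the series $\sum_i(x_i^Th)^2$ diverges, and hence so does $\sum_i(x_i^Th)^2\wedge1$. The partial sums of the latter are continuous in $h$ and increase with $n$, so they diverge uniformly on spheres. By (11) and the boundedness of $\gamma_n$, (c2) holds.

(b) The sets $\{\|h\|=1:\sum_{i\le n}(x_i^Th)^2\le\sup_l\lambda_l\}$ are nonempty, compact and decreasing. Take $h$ in their intersection and put $\beta_1=\beta_0+h$. The predictors of $\beta_1$ are bounded, and $D(\beta_1)$ is bounded in $n$. As in (25), the likelihood ratios have bounded second moments. An estimator tending to $\beta_0$ in probability under $\beta_0$ therefore does so under $\beta_1$ too. This is the analogue of the necessary condition in [18].

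(c) The left side of (8) is at most $\sup_i\|x_i\|^2/\lambda_n$. Conversely, applying (8) to $d$ fixed linearly independent regressors gives $(X^TX)^{-1}\to0$. Now use Theorem 2.7. $\square$

Under the assumptions of [8], $Q_n/n$ and $\Sigma_n/n$ converge to positive definite matrices $Q$ and $\Sigma$. The corollary then gives consistency and $\sqrt n(\hat\beta_n-\beta_0)\to N(0,Q^{-1}\Sigma Q^{-1})$ in law, which are the two theorems of that paper. It also covers designs such as $x_i=(1,i^{-1/2})^T$, for which the eigenvalues of $X^TX$ have orders $n$ and $\ln n$.

## 3. ASYMPTOTIC DISTRIBUTION FOR SOME MODELS WITH UNBOUNDED PREDICTORS

In each of the models a)–f), $|\pi'|$ is bounded. Write $q(t)=\pi(t)\wedge(1-\pi(t))$. Condition (c1) holds for all designs once $\ln(1/|\pi'(t+s)|)$ and $\ln(1/q(t))$ have the same order as $|t|\to\infty$, uniformly in $|s|\le1$. We check this below.

Let $b_i=1+\sup_{|s|\le1}|(\ln|\pi'|)'(t_i+s)|$. For $b_ir\le1$ we have $\omega_i(r)\le2|\pi'(t_i)|b_ir$. In view of (20), condition (c4) and the last part of (c3) follow from

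$$\gamma_n\max_{i\le n}b_i^2\,x_i^TQ_n^{-1}x_i\to0.\tag{26}$$

Thus (26) implies (7) for bounded $k$. It does so for arbitrary $k$ if $\Sigma_n\ge cQ_n$.

### 3.1. Logistic, scobit and power logit models

Both logarithms above are of order $|t|$. The $b_i$ are bounded and can be dropped from (26). In the logistic model, (5) becomes
$$Q_n=\frac12\sum_i\frac{e^{-|t_i|}}{1+e^{|t_i|}}\,x_ix_i^T,\qquad\Sigma_n=\frac14\sum_i\Big(\frac1k+\Big(1-\frac1k\Big)e^{-|t_i|}\Big)e^{-2|t_i|}\,x_ix_i^T.$$

### 3.2. Probit model

Both logarithms are of order $t^2$. Since $(\ln\pi')'(t)=-t$, we may replace $b_i$ by $1+|t_i|$ in (26).

### 3.3. Log-log and complementary log-log models

In the parametrizations c) and d), $|\pi'(t)|=\exp(t-e^t)$. Both logarithms are of order $|t|$ at $-\infty$ and of order $e^t$ at $+\infty$. We may replace $b_i$ by $1+e^{t_i}$ in (26).

### 3.4. Random regressors

Take any of the six models and a fixed $\beta_0$. Let the $x_i$ be independent copies of a vector $x$ that is not concentrated on a proper linear subspace, and let (1) hold conditionally on them.

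For large $B$, the matrix $E\,xx^T\mathbf 1(\|x\|\le B)$ is positive definite. By (11) and the strong law of large numbers, $\inf_{\|h\|=\varepsilon}D(\beta_0+h)^2$ almost surely grows linearly in $n$. Hence the $k$-Med-estimator is consistent without any moment assumption.

Suppose also that $E\|x\|^2<\infty$. Then, almost surely, $Q_n/n$ and $n^{-1}\sum_iq_i\varphi_i'^2x_ix_i^T\le\Sigma_n/n$ have positive definite limits, and $\max_i\|x_i\|^2/n\to0$. This gives (c3). In (c4), the terms with $\|x_i\|\le B$ contribute $o(1)$, because $\gamma_n/n\to0$. The contribution of the remaining terms has upper limit at most $CE\|x\|^2\mathbf 1(\|x\|>B)$, which tends to zero as $B\to\infty$.

Thus (7) holds for every sequence $k=k_n$. This includes the normal regressors used in the uncontaminated simulations of [8], which do not satisfy the compactness assumption of that paper.

## 4. ROBUSTNESS TO EXTREME REGRESSORS AND ENHANCING

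Observations whose probabilities are nearly zero can draw the global minimizer of (3) away from $\beta_0$, even though they follow the model. The factor $\gamma_n$ measures how much information is needed to prevent this. Its worst-case order is $\ln n$ for bounded $k$ and $\ln\ln n$ for $k\ge\ln n$. The next theorem shows that its order is correct for every sequence $k$. Polynomial regressors with extreme probabilities are also used, for the likelihood ratio, in [2].

**Theorem 4.1.** Consider the logistic model with fixed $d\ge4$, $\beta_0=e_1$ and any sequence $k=k_n$. Put $\gamma_n^*=\ln\ln n+(\ln n)/k$. There is a triangular array of regressors satisfying (c1) and (c3), for which $\gamma_n$ has the order of $\gamma_n^*$,
$$\liminf_n\ \inf_{\|h\|=\varepsilon}\frac{D(\beta_0+h)^2}{\gamma_n}>0\ \text{ for all }\varepsilon>0,\qquad\gamma_n\max_i\|z_i\|^2=O(1),$$
and yet $\|\hat\beta_n\|\to\infty$ in probability. Consequently, both the consistency assertion of Theorem 2.4 and Theorem 2.6 become false if $\gamma_n$ is replaced in (c2) and (c4) by any positive sequence $o(\gamma_n^*)$.

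*Proof.* Put $N=n^{1/4}$. We first construct a set $I$ of at most $N$ extreme observations. To an interval $[a,b]\subset[0,1]$ and a probability $p$ attach the regressor
$$x=\big(\pi^{-1}(p),\ -n^{-2},\ n^{-2}(a+b),\ -n^{-2}ab,\ 0,\dots,0\big)^T.$$
Its true probability is $p$. For $(\beta_2,\beta_3,\beta_4)=n^2(sy^2+s',\,sy,\,s)$ we have
$$x^T\beta=\pi^{-1}(p)\beta_1+s(y-a)(b-y)-s'.$$
Let $s\to\infty$, with $\beta_1$ arbitrary and fixed. The fitted median tends to $3/2$ if $y\in(a,b)$ and to $1/2$ if $y\notin[a,b]$. If $y$ is an endpoint, the choice of $s'$ gives the fitted median any value in $(1/2,3/2)$.

Let $\Gamma$ be the value that $L_I$ takes when all fitted medians are replaced by $1/2$. By Lemma 2.1, its mean and variance lie in $[0,4\sum_Ip_i^2]$. Both constructions below have $\sum_Ip_i^2\le1$, so that $\Gamma=O_P(1)$.

*Construction for $(\ln n)/k\ge\ln\ln n$.* Take $\lfloor\sqrt N\rfloor$ disjoint closed intervals. Use each of them $r=\lfloor\ln N/(4k)\rfloor$ times, with $p=1/N$. For a given interval, all its $rk$ smoothing variables exceed $3/4$ with probability $4^{-rk}\ge N^{-0.35}$. With probability tending to one, some interval has this property. Take $y$ at an endpoint of that interval and fit the median $3/4$ there. Then $L_I$ tends to $\Gamma-r/4$ as $s\to\infty$.

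*Construction for $(\ln n)/k<\ln\ln n$.* Put $\nu_l=2^{5^l}$. Let $l_1$ be the largest integer with $\nu_{l_1+1}\le N$, and let $l_0=\lceil l_1/2\rceil$. Then $l_1$ is of order $\ln\ln n$. Take $\nu_{l_0}^4$ disjoint closed intervals of level $l_0$. For $l_0<l\le l_1$, place $\nu_l^4$ disjoint closed intervals of level $l$ in the interior of each interval of level $l-1$. Use each interval of level $l$ once, with $p=\nu_l^{-3}$. Level $l$ contains $\nu_l^5/\nu_{l_0}$ intervals. Hence $|I|\le N$ and $\sum_Ip_i^2\le\sum_l\nu_l^{-1}\le1$.

If $Y_i=1$, moving the fitted median from $1/2$ to $3/2$ lowers the $i$th term by $k^{-1}\sum_j(2U_{ij}\wedge1)$. This average lies in $[0,1]$ and has mean $3/4$, so it is at least $1/2$ with probability at least $1/2$. Call an interval good if its response is $1$ and its average is at least $1/2$. An interval of level $l$ is good with probability at least $\nu_l^{-3}/2$, independently of the others.

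Descending level by level, we find a nested chain of good intervals, except with probability at most $\sum_{l\ge l_0}e^{-\nu_l/2}\to0$. Take $y$ in the interior of the last one. The limit of $L_I$ as $s\to\infty$ is then at most $\Gamma-(l_1-l_0+1)/2$.

Both constructions have $N^{-1}\le\min_Ip_i\le N^{-3/25}$. Moreover, there is $c_0>0$ such that, with probability tending to one,

$$\inf_{\beta_2,\beta_3,\beta_4}L_I(\beta)\le-c_0\gamma_n^*\qquad\text{for every }\beta_1.\tag{27}$$

*Completion of the design.* Add $w_n=\lfloor c_0\gamma_n^*/6\rfloor$ copies of each of $e_2,\dots,e_d$, and let all remaining regressors equal $e_1$. Then $\ell_n$ is of order $\ln n$, so $\gamma_n$ is of order $\gamma_n^*$. The added regressors give
$$Q_n\ge c\operatorname{diag}(n,w_n,\dots,w_n),\qquad D(\beta_0+h)^2\ge cn(h_1^2\wedge1)+cw_n\sum_{l=2}^d(h_l^2\wedge1).$$
Thus $\|z_i\|^2\le C/w_n$ outside $I$, and $\|z_i\|^2\le C(\ln n)^2/n$ on $I$. In particular $\sum_I\|z_i\|^2\to0$. The added regressors, whose predictors are bounded, therefore contribute at least $Q_n/2$ to $Q_n$ for large $n$, and so $\Sigma_n\ge cQ_n$. This proves all assertions about the design.

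*Divergence.* A change of $\beta_2,\beta_3,\beta_4$ affects only $3w_n$ terms outside $I$, each by at most one. By (4) and (27), with probability tending to one,
$$L_I(\hat\beta_n)\le-c_0\gamma_n^*+3w_n+1\le1-c_0\gamma_n^*/2,$$
and the right side tends to $-\infty$. On the other hand, (17) gives $|\hat\beta_{n1}-1|=O_P(\sqrt{(\ln n)/n})$. On the event $\|\hat\beta_n-\beta_0\|\le n$ we therefore have
$$|L_I(\hat\beta_n)|\le C\sum_I|x_i^T(\hat\beta_n-\beta_0)|\le CN\big(|\hat\beta_{n1}-1|\ln n+n^{-1}\big)=o_P(1).$$
Hence the probability of this event tends to zero.

Finally, (c2) and (26) hold for this design when $\gamma_n$ is replaced by any positive sequence $o(\gamma_n^*)$, and therefore so does (c4). The estimator is not consistent. Relation (7) fails as well, because $\Sigma_n\le Q_n$ and the smallest eigenvalue of $Q_n$ diverges. $\square$
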